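# THE PRICE OF THE BOTTOM EDGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman [1997] gave arcing algorithms that drive the largest edge on the training set to its minimum, or equivalently maximize the smallest margin. Their test errors tended to rise as they converged, and he conjectured that the push itself overfits. We prove this in the minimax sense and find the exact order of the cost. Suppose that some combination of $M$ classifiers has margin at least $2\gamma$ everywhere, with $\gamma$ small and $M$ large, and put $D=\gamma^{-2}\log M$. Require the combination fitted to $N$ instances to have at least $1-\eta$ times the largest possible training margin. Then the best worst-case generalization error is of order

$$\frac DN\,\log\min\Big\{\frac1\eta,\ M,\ \frac ND\Big\}.$$

The lower bound holds for every combination that meets the requirement, in problems where a combination with smaller training margins makes no errors. When the classifiers are limited only by VC-dimension, the cost grows as a power of $1/\eta$. For arcing algorithms we show that the power is one.

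## 1. Introduction

### 1.1 Background

Schapire et al. [1998] attributed the success of Adaboost to the large margins that it produces on the training set. Breiman [1997] tested this explanation by taking it to its limit. He worked with the edge, which is the share of the vote cast for a wrong class. His algorithms arc-u1 and arc-u2 bring the largest training edge down to its least possible value, the bottom edge.

Arc-u2 reached lower edges than Adaboost and usually had higher test error. On the ionosphere data, going from 50 to 100 steps lowered its largest edge from .046 to .025 and raised its test error from 6.9% to 8.3%. Grove and Schuurmans [1998] and Breiman [1999] reported similar findings.

Two replies have been influential. Reyzin and Schapire [2006] found that Breiman's method selects deeper trees, so that complexity was not held fixed. Gao and Zhou [2013] argued that the whole margin distribution matters more than its minimum. Neither settles the original question. If the set of classifiers is fixed, does closeness to the bottom edge have a cost, and how large is it?

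### 1.2 The Margin Bounds

Uniform margin bounds are now sharp. Combinations of $M$ classifiers with training margins of order $\gamma$ have error $O((D/N)\log(N/D))$ (Larsen and Schalburg [2025]). The same holds with VC-dimension in place of $\log M$ (Høgsgaard [2026]). Larsen and Ritzert [2022] removed the logarithm by taking a majority of several combinations, with no requirement on the training margins of the result.

The known lower bounds are of two kinds. Those that apply to all algorithms have order $D/N$. Those containing the logarithm exhibit one bad combination with good margins (Grønlund et al. [2019], [2020]), or a weak learner designed to mislead Adaboost (Høgsgaard, Larsen and Ritzert [2023]). They leave open the possibility that a well chosen maximum margin combination is optimal. None of these bounds distinguishes, beyond a constant factor, between attaining half of the maximum margin and attaining all of it.

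### 1.3 Our Study

We require a fraction $1-\eta$ of the maximum margin and ask for the best worst-case error. It is $D/N$, or $d/N$ for VC-dimension $d$, multiplied by a factor that we call the price.

| Classifiers | Procedures allowed | Order of the price |
|---|---|---|
| $M$ in number | all | $\log\min\{1/\eta,\ M,\ N/D\}$ |
| VC-dimension $d$, $\gamma$ fixed | arcing | $\min\{1/\eta,\ \log(N/d)\}$ |
| VC-dimension $d$, $\gamma$ fixed | all | at least $\min\{1/\sqrt\eta,\ \log(N/d)\}$ |

The lower bounds have a common cause. The last small reduction in the training edge can be obtained only by moving wrong votes onto instances that the sample missed.

The upper bound in the first line needs a new argument. An algorithm that changes its combination only on meeting a violated training constraint, and does so at most $K$ times, has error $O(K/N)$ (Hanneke and Kontorovich [2021]). This gives a price polynomial in $1/\eta$. We show that when the result has a margin, $K$ enters only through its logarithm.

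## 2. Framework and Tightness

There are two classes. An instance is $z=(\mathbf x,y)$, and $H$ is a finite ordered list of classifiers. Put $i(z,h)=I(h(\mathbf x)\ne y)$. A *vote* is a probability vector $\mathbf c$ on $H$, and

$$\operatorname{edge}(\mathbf c,z)=\sum_h c_h\,i(z,h).$$

The margin is $1-2\operatorname{edge}$. The training set $S=(z_1,\dots,z_N)$ is drawn independently from a distribution $P$. Define

$$\operatorname{top}(\mathbf c)=\max_n\operatorname{edge}(\mathbf c,z_n),\qquad \phi^*=\min_{\mathbf c}\operatorname{top}(\mathbf c),\qquad \gamma^*=\tfrac12-\phi^*.$$

The generalization error is $\operatorname{err}(\mathbf c)=P(\operatorname{edge}(\mathbf c,z)\ge 1/2)$. Ties count as errors, but none of our lower bounds uses them.

A problem $(H,P)$ has *advantage* $\gamma>0$ if some vote has edge at most $1/2-\gamma$ almost surely. Then $\gamma^*\ge\gamma$ almost surely.

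**Definition 2.1.** *For $0\le\eta\le1/2$, a vote is $\eta$-tight if $\operatorname{top}(\mathbf c)\le\phi^*+\eta\gamma^*$.*

This says that its smallest training margin is at least $1-\eta$ times the maximum possible. The limit points of arc-u1 and arc-u2 are $0$-tight.

A *procedure* maps $(H,S)$ to a vote. Consider the problems with at most $M$ classifiers and advantage $\gamma$, and the procedures that almost surely return an $\eta$-tight vote on each of them. Define

$$R(\eta)=\inf_{\text{procedures}}\ \sup_{\text{problems}}\ E\operatorname{err}(\mathbf c).$$

Throughout, $M\ge2$, $D=\gamma^{-2}\log M$ and $1/0=\infty$. The letter $C$ denotes a positive absolute constant whose value may change from one use to the next.

**Theorem 2.2.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $M\ge\gamma^{-20}$, $N\ge2D$ and $0\le\eta\le1/2$. Put $\Lambda=\min\{1/\eta,M,N/D\}$. Then*

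$$\frac1C\,\frac DN\log\Lambda\ \le\ R(\eta)\ \le\ C\,\frac DN\log\Lambda .$$

*The upper bound does not need the conditions $\gamma\le\gamma_0$ and $M\ge\gamma^{-20}$.*

Sections 3 and 4 develop a general bound on the error. The three upper bounds in Theorem 2.2 follow from it in Corollary 4.2, Theorem 5.1 and Theorem 6.1. Section 7 proves the lower bound. Section 8 treats VC-dimension, and Section 9 contains remarks.

## 3. Marking Instances

We need two tools from online learning. The first is the potential argument for multiplicative updates, which go back to Littlestone [1988]. The second adapts the experts of Ben-David, Pál and Shalev-Shwartz [2009].

An *update* of a vote $\mathbf w$ at $z$, with sign $s=\pm1$ and size $t>0$, multiplies each $w_h$ by $\exp(4st\,i(z,h))$ and renormalizes.

**Lemma 3.1.** *Start $\mathbf w$ at the uniform vote and make updates of size $t$. Suppose that a fixed vote $\mathbf c$ satisfies $s(\operatorname{edge}(\mathbf c,z)-\operatorname{edge}(\mathbf w,z))\ge t$ before each update. Then there are at most $(\log M)/(2t^2)$ updates.*

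proof: By Hoeffding's lemma, the logarithm of the normalizing constant is at most $4st\operatorname{edge}(\mathbf w,z)+2t^2$. Each update therefore lowers $\sum_h c_h\log(c_h/w_h)$ by at least $4t^2-2t^2$. This quantity is non-negative and starts at no more than $\log M$. ∎

Fix a level $\phi$ and a width $t>0$. To each finite set $F$ of positive integers we associate a *marker*. It reads instances $u_1,u_2,\dots$ in turn and holds a vote $\mathbf w$, initially uniform. Its provisional decision is to mark $u_j$ if and only if $\operatorname{edge}(\mathbf w,u_j)>\phi+t/2$.

If $j\notin F$, the decision stands. If $j\in F$, the marker reverses it and updates $\mathbf w$ at $u_j$ with size $t/2$. The sign is $+1$ if $u_j$ is now marked and $-1$ otherwise. For fixed $F$, the decision on $u_j$ depends only on $u_1,\dots,u_j$.

**Lemma 3.2.** *For any $u_1,\dots,u_n$ and any vote $\mathbf c$, there is a set $F\subset\{1,\dots,n\}$ with $|F|\le2t^{-2}\log M$ whose marker marks every $u_j$ with $\operatorname{edge}(\mathbf c,u_j)\ge\phi+t$ and no $u_j$ with $\operatorname{edge}(\mathbf c,u_j)\le\phi$.*

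proof: Go through the sequence, putting $j$ in $F$ exactly when the provisional decision contradicts the conclusion. Each resulting update satisfies the condition of Lemma 3.1 with size $t/2$. ∎

For any real $K>0$,

$$\#\{F\subset\{1,\dots,n\}:|F|\le K\}\le\big(e(1+n/K)\big)^K. \tag{3.1}$$

Indeed, the left side is at most $x^{-K}(1+x)^n$ for $0<x\le1$, and we may take $x=K/(n+K)$.

## 4. Inspection Orders

Draw $N$ ordered pairs of instances, with all $2N$ instances independent from $P$. For each pair, toss a fair coin $\sigma_n$ to decide which member goes into the training set. The other member is its test member.

An *inspection order* is a rule that reads the coins one at a time. In choosing the next coin it may use all $2N$ instances and the coins already read. It is only a device of the analysis, and the procedure sees nothing but the training set.

**Theorem 4.1.** *Suppose that a procedure almost surely returns a vote $\mathbf c$ with $\operatorname{top}(\mathbf c)\le1/2-\gamma/2$. Fix an inspection order. Let $T$ be the position in this order of the last pair whose test member has edge at least $1/2$, with $T=0$ if there is none. Then*

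$$E\operatorname{err}(\mathbf c)\le C\,\frac DN\,E\log(2+T/D).$$

proof: Let $W$ be the number of test members with edge at least $1/2$. The test members are independent of the training set, so $EW=N\,E\operatorname{err}(\mathbf c)$.

Condition on the pairs. Use markers of level $1/2-\gamma/2$ and width $\gamma/2$, and put $K=8D$. Feed each marker the pairs in the inspection order, presenting the two members of a pair in their original order. For fixed $F$, the decisions on a pair are then determined before its coin is read.

Say that $F$ *scores* $r$ if its marker marks something in at least $r$ pairs, and marks no training member in the first $r$ of these. Whenever something in a pair is marked, a training member is marked with conditional probability at least $1/2$. So a fixed $F$ scores $r$ with probability at most $2^{-r}$.

Apply Lemma 3.2 to $\mathbf c$ and the first $2T$ instances presented. It gives a set $F\subset\{1,\dots,2T\}$ with $|F|\le K$ that scores $W$.

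For $j\ge1$, inequality (3.1) shows that at most $2^{(j+2)K}$ sets of size at most $K$ lie in $[1,(2^j-1)K]$. Let $J$ be the least $j\ge1$ with $2T\le(2^j-1)K$. A union bound gives, for $x\ge0$,

$$\Pr\big(W\ge(J+2)K+J+x\big)\le\sum_{j\ge1}2^{-j-x}=2^{-x}.$$

Hence $EW\le E[(J+2)K+J]+2$. Since $J\le1+\log_2(1+2T/K)$ and $D\ge1$, averaging over the pairs proves the theorem. ∎

In a problem with advantage $\gamma$, every $\eta$-tight vote has $\operatorname{top}(\mathbf c)\le1/2-\gamma/2$. The trivial bound $T\le N$ recovers the known margin bound.

**Corollary 4.2.** *In a problem with advantage $\gamma$, any procedure returning $\eta$-tight votes has expected error at most $C(D/N)\log(2+N/D)$.*

Comments. A union bound over experts is also used for adversarial $\varepsilon$-nets by Alon et al. [2021]. The additional point here is that we are free to design the order. To improve on the margin bound, it is enough to find an order that reaches all of the procedure's test errors early.

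## 5. Approaching the Bottom Edge

### 5.1 Description

The following algorithm needs no knowledge of $\gamma$ or $\phi^*$. Fix $0<\eta\le1/2$, and put

$$\theta_j=\tfrac12(1-\eta/2)^j,\qquad t_j=\theta_j-\theta_{j+1}=\eta\theta_j/2.$$

**Scanning Algorithm**

*Run stages $j=0,1,\dots$, starting each with the uniform vote $\mathbf w$. In stage $j$, scan $z_1,z_2,\dots$ for the first instance with $\operatorname{edge}(\mathbf w,z_n)>1/2-\theta_{j+1}$.*

*If there is none, return $\mathbf w$. Otherwise update $\mathbf w$ at $z_n$ with sign $-1$ and size $t_j$. If the stage has now made more than $(\log M)/(2t_j^2)$ updates, go to the next stage. If not, scan again from the beginning.*

### 5.2 Generalization Error

**Theorem 5.1.** *In a problem with advantage $\gamma$, the scanning algorithm returns an $\eta$-tight vote with expected error at most $C(D/N)\log(1/\eta)$.*

proof: Suppose that $\theta_j\le\gamma^*$. A vote attaining $\phi^*$ then satisfies the condition of Lemma 3.1 at every update of stage $j$. So the algorithm stops in that stage at the latest, and every stage that is run has $\theta_j\ge(1-\eta/2)\gamma^*$. At the last stage,

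$$\operatorname{top}(\mathbf w)\le\tfrac12-\theta_{j+1}\le\tfrac12-(1-\eta)\gamma^*.$$

This is tightness.

Stage $j$ makes at most $3(\log M)/(\eta\theta_j)^2$ updates. Every stage run has $\theta_j\ge3\gamma/4$. Summing the geometric series shows that there are at most $11D/\eta^3$ updates in all.

Define an inspection order by simulating the algorithm. When a scan reaches a pair whose coin is unread, read the coin only if at least one member exceeds the current threshold. If neither does, the scan passes on whatever the coin may be. After the algorithm stops, read the remaining coins in any order.

Each coin read during the simulation causes an update with conditional probability at least $1/2$. The expected number of these coins is therefore at most $22D/\eta^3$.

The final scan passes through every pair. By its end, we have read the coin of every pair that has a member with edge at least $1/2$. Thus $ET\le22D/\eta^3$. Theorem 4.1 and Jensen's inequality bound the expected error by $C(D/N)\log(2+22/\eta^3)$. ∎

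## 6. Reaching the Bottom Edge

### 6.1 Description

Let $\operatorname{sol}(S)$ be the lexicographically smallest $(\phi,\mathbf c)$ such that $0\le\phi\le1$, $\mathbf c$ is a vote, and $\operatorname{edge}(\mathbf c,z_n)\le\phi$ for all $n$. Its vote is $0$-tight. An instance $z$ *violates* $(\phi,\mathbf c)$ if $\operatorname{edge}(\mathbf c,z)>\phi$.

We recall two facts about linear programs (see Gärtner and Welzl [2001]).

i) Some subset of at most $M$ training instances, called a *basis*, has the same solution. To see this, note that the lexicographically smaller pairs $(\phi,\mathbf c)$ form a convex set in an affine space of dimension $M$. This set and the $N$ constraint half-spaces have no common point, while the half-spaces alone do. Helly's theorem gives the basis.

ii) A fresh instance violates $\operatorname{sol}(S)$ with probability at most $M/(N+1)$. Among $N+1$ instances, one that violates the solution of the others must belong to every basis. The bound follows by symmetry.

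### 6.2 Generalization Error

**Theorem 6.1.** *In a problem with advantage $\gamma$, the vote in $\operatorname{sol}(S)$ has expected error at most $C(D/N)\log M$.*

proof: Fix the pairs, and write $\operatorname{sol}(\sigma)$ for the solution when the coins are $\sigma$. Let $A(\sigma)$ consist of the indices of one basis, together with the indices of all pairs having a member that violates $\operatorname{sol}(\sigma)$. Only test members can violate it, so i) and ii) give $E|A(\sigma)|\le2M$.

If $\tau$ agrees with $\sigma$ on $A(\sigma)$, then $\operatorname{sol}(\tau)=\operatorname{sol}(\sigma)$. This is because the training set of $\tau$ contains the basis and no violator. It follows that

$$\operatorname{sol}(\sigma')\ne\operatorname{sol}(\sigma)\quad\Longrightarrow\quad\sigma'\text{ and }\sigma\text{ differ somewhere in }A(\sigma)\cap A(\sigma'). \tag{6.1}$$

Otherwise a single $\tau$ would agree with $\sigma$ on $A(\sigma)$ and with $\sigma'$ on $A(\sigma')$.

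Read the true coins $\sigma$ in rounds. In each round choose, among all $\sigma'$ consistent with the coins read so far, one for which $|A(\sigma')|$ is least. Read the unread coins of $A(\sigma')$. If there are none, read all remaining coins in any order.

Since $\sigma$ is always a candidate, $|A(\sigma')|\le|A(\sigma)|$. By (6.1), each round with $\operatorname{sol}(\sigma')\ne\operatorname{sol}(\sigma)$ reads a new coin of $A(\sigma)$. So one of the first $|A(\sigma)|+1$ rounds has $\operatorname{sol}(\sigma')=\operatorname{sol}(\sigma)$. For that round, $A(\sigma')$ contains every pair with a violator of $\operatorname{sol}(\sigma)$, and hence every pair with a test error. Therefore

$$T\le|A(\sigma)|\,(|A(\sigma)|+1).$$

Jensen's inequality gives $E\log(2+T/D)\le2\log(2+2M)$. Now apply Theorem 4.1. ∎

Comments. The rounds are those of the classical proof that decision tree depth is at most quadratic in certificate size (Blum and Impagliazzo [1987]).

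A $0$-tight vote is $\eta$-tight for every $\eta$. Choosing the best of Corollary 4.2 and Theorems 5.1 and 6.1 proves the upper bound in Theorem 2.2.

## 7. Problems Where Every Tight Vote Overfits

### 7.1 Description

Assume the conditions of Theorem 2.2, so that $\Lambda\ge2$. Set

$$\rho=\tfrac14\Lambda^{-1/20},\qquad t=512\gamma,\qquad m=\Big\lfloor\frac{\log M}{400\,t^2\rho}\Big\rfloor,\qquad k=\rho m.$$

For $\gamma_0$ small enough, the following hold:

$$\frac{\log M}{800\,t^2}\le k\le\frac{\log M}{400\,t^2},\qquad k\ge\frac1\gamma,\qquad m\le M^{1/5},\qquad t\rho\ge M^{-1/10},\qquad \eta\le4\rho. \tag{7.1}$$

The population consists of $m$ instances, which we call atoms. Their labels are arbitrary, since we specify each classifier by its error set.

Define $p$ by $(1-p)^N=\rho$. We have

$$m\log(1/\rho)\le k\rho^{-2}\le16kN/D\le N.$$

Hence $mp\le1$ and $p\ge\log(1/\rho)/(2N)$. Give every atom mass $p$, and add the leftover mass to the first atom.

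Put $b=\lfloor(1/2-\gamma)m\rfloor$ and $\phi=b/m$, so that $\gamma\le1/2-\phi\le2\gamma$. Every classifier errs on exactly $b$ atoms. The first $m$ error sets are the cyclic shifts of one $b$-element set. The other $M-m$ are independent uniformly chosen $b$-element sets.

The uniform vote $\mathbf c_0$ on the first $m$ classifiers has edge $\phi$ everywhere. So the problem has advantage $\gamma$, and $\operatorname{err}(\mathbf c_0)=0$.

Call $\operatorname{edge}(\mathbf c,z)-\phi$ the *excess* at $z$. For every vote, the excesses of the $m$ atoms sum to zero.

### 7.2 Generalization Error

**Theorem 7.1.** *For some choice of the random classifiers, the following holds with probability at least $9/10$ over the training set. Every $\eta$-tight vote $\mathbf c$ has a strictly larger margin than $\mathbf c_0$ at every training instance, and*

$$\operatorname{err}(\mathbf c)\ge\frac1C\,\frac DN\log\Lambda.$$

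proof: Draw $H$ and $S$ independently. Call an event *likely* if its probability tends to one as $\gamma_0\to0$, uniformly in the other parameters. It suffices to show that the conclusion is likely, since we can then fix $H$ by averaging.

Let $U$ be the set of atoms missing from the training set, and let $u=|U|$. We have $k-1\le Eu\le k$. The events that two different atoms are missing are negatively correlated, so the variance of $u$ is at most $k$. It is therefore likely that

$$k/2\le u\le2k\le m/2.$$

*Step 1. The bottom edge lies below $\phi$.* Condition on a set $U$ of this size. Let $j=\lceil(\phi+t)u\rceil$ and write $j/u=\phi+t'$, so that $t\le t'\le2t$. Select those random classifiers that err on exactly $j$ atoms of $U$.

A uniform $b$-element set is a Bernoulli($\phi$) set conditioned to have size $b$. So the probability that a given classifier is selected is at least

$$\Pr(\operatorname{Bin}(u,\phi)=j)\,\Pr(\operatorname{Bin}(m-u,\phi)=b-j).$$

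We use the standard estimate

$$\Pr(\operatorname{Bin}(n,\phi)=l)\ge\frac1{n+1}\exp\Big(-\frac{n(l/n-\phi)^2}{\phi(1-\phi)}\Big).$$

It follows from the method of types, because relative entropy is at most the chi-square divergence.

Here $\phi(1-\phi)\ge1/5$ and $(b-j)/(m-u)=\phi-t'u/(m-u)$. The selection probability is thus at least

$$m^{-2}e^{-10ut'^2}\ge m^{-2}e^{-80kt^2}\ge M^{-3/5}.$$

It is likely that at least $M^{2/5}/4$ classifiers are selected.

Given which classifiers are selected, they are independent. Each errs at a given atom outside $U$ with probability $\phi-t'u/(m-u)\le\phi-t\rho/2$. By Hoeffding's inequality and (7.1), their uniform vote has edge at most $\phi-t\rho/4$ everywhere outside $U$, except with probability at most $m\exp(-M^{1/5}/32)$. So it is likely that

$$\phi^*\le\phi-t\rho/4.$$

*Step 2. Tight votes put excess on $U$.* Since $\eta\le\min\{1/2,4\rho\}$, every $\eta$-tight vote now satisfies

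$$\operatorname{top}(\mathbf c)\le(1-\eta)\phi^*+\eta/2\le\phi+2\eta\gamma-t\rho/8\le\phi-t\rho/16.$$

This proves the comparison with $\mathbf c_0$. At least $m/2$ atoms lie outside $U$, and the excesses sum to zero. Hence

$$\sum_{z\in U}\big(\operatorname{edge}(\mathbf c,z)-\phi\big)\ge kt/32. \tag{7.2}$$

*Step 3. The excess cannot be concentrated on a few atoms.* For this step, condition on $H$ only. Let $s=1,2,4,\dots$ run over the values with $st\le1$. Put

$$K_s=1600k/s^2\ge2(st)^{-2}\log M.$$

On the list of all $m$ atoms, run every marker of level $\phi$ and width $st$ with $|F|\le K_s$. By (3.1) and $\log(1/\rho)\ge1$, the number of marked sets obtained is at most

$$(es^2/\rho)^{K_s}\le\rho^{-K_s(2+2\log s)}.$$

A fixed set of $l$ atoms lies in $U$ with probability at most $\rho^l$. So the probability that $U$ contains a marked set of more than $K_s(3+2\log s)$ atoms is at most $\rho^{K_s}\le M^{-2}$. There are fewer than $M$ values of $s$. It is likely that this happens for none of them.

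A tight vote has negative excess outside $U$. By Lemma 3.2, some marked set lies in $U$ and contains every atom with excess at least $st$. There are therefore at most $K_s(3+2\log s)$ such atoms.

For a power of two $B$, the atoms with excess at least $Bt$ then have total excess at most

$$\sum_{s=B,2B,\dots}2st\,K_s(3+2\log s)=3200\,kt\sum_{s=B,2B,\dots}\frac{3+2\log s}{s}.$$

Fix an absolute constant $B$ for which this is at most $kt/128$.

*Step 4. Counting errors.* The atoms of $U$ with edge at most $1/2$ contribute at most $2k\cdot2\gamma=kt/128$ to (7.2). So the atoms with edge above $1/2$ and excess below $Bt$ contribute at least $kt/64$. There are at least $k/(64B)$ of them, each of mass at least $p$. Since $k\ge D/C$ and $p\ge(\log\Lambda)/(40N)$, the theorem follows. ∎

This completes the proof of Theorem 2.2.

Comments. Missing atoms also underlie the lower bounds of Auer and Ortner [2007] and Bousquet et al. [2020]. Random lists of classifiers are used by Grønlund et al. [2019] and by Høgsgaard, Larsen and Ritzert [2023]. What makes the present bound apply to every tight vote is the conservation of excess, together with Step 3.

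## 8. VC-Dimension in Place of Size

Margin bounds usually keep their form when $\log M$ is replaced by the VC-dimension. Theorem 2.2 does not. In this section $H$ may have any finite size, and has VC-dimension at most $d\ge1$.

### 8.1 Arcing Procedures

Call $h$ *selectable* for $S$ if it is the first classifier in the list $H$ that minimizes $\sum_nQ_n\,i(z_n,h)$, for some weights $Q_n\ge0$. An *arcing procedure* gives positive votes only to selectable classifiers. This covers every algorithm permitted in Section 4 of Breiman [1997], with ties broken by position in the list, however many steps it takes.

Define $R_{\rm arc}(\eta)$ in the same way as $R(\eta)$, using arcing procedures and problems with VC-dimension at most $d$ and advantage $\gamma$.

We use two known results.

a) For independent random signs $\epsilon_n$ and any real numbers $a_n$,

$$E\max_h\sum_n\epsilon_na_n\,i(z_n,h)\le C\Big(d\sum_na_n^2\Big)^{1/2}.$$

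This is the chaining bound for VC classes (van der Vaart and Wellner [1996], Sections 2.2 and 2.6).

b) Fix $0<\theta\le1$ and $N\ge2d$. With probability at least $1-\delta$, every vote whose training margins all exceed $\theta$ has error at most $C(d\theta^{-2}\log(N/d)+\log(e/\delta))/N$. This follows from Theorem 1 of Høgsgaard [2026].

**Theorem 8.1.** *Let $0<\gamma\le1/2$, $N\ge2d$ and $0\le\eta\le1/2$. Then*

$$\frac{d}{CN}\min\Big\{\frac1\eta,\log\frac Nd\Big\}\ \le\ R_{\rm arc}(\eta)\ \le\ \frac{Cd}{\gamma^2N}\min\Big\{\frac1{\gamma\eta},\log\frac Nd\Big\}.$$

proof of the upper bound: For each sequence $V$ of instances, fix a vote $\mathbf c(V)$ that attains the bottom edge of $V$ and uses only classifiers selectable for $V$. It exists by the minimax theorem, since the selectable classifiers include a best reply to every weighting. For empty $V$, use the first classifier. Applying b) to $\mathbf c(S)$ gives the logarithmic bound.

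Now let $\eta>0$ and $q=\gamma\eta\le1/4$. Form $V$ by omitting each training instance independently with probability $q$. Let $\bar{\mathbf c}(S)$ be the mean of $\mathbf c(V)$. Its edge at any training instance is at most $\phi^*+q$, so it is $\eta$-tight.

Fix $N+1$ instances drawn from $P$, and form $V$ from these in the same way. Let $I_n$ indicate that $z_n$ is omitted. Put

$$g_n(\mathbf c)=\big(\operatorname{edge}(\mathbf c,z_n)-\tfrac12+\gamma\big)^+,\qquad a_n=E\big[g_n(\mathbf c(V))\mid I_n=1\big].$$

Since $g_n(\mathbf c(V))=0$ when $I_n=0$,

$$\begin{aligned}
q(1-q)\sum_na_n^2&=E\sum_n(I_n-q)\,a_n\,g_n(\mathbf c(V))\\
&\le2E\sup_{\mathbf c}\sum_n\epsilon_nI_na_n\,g_n(\mathbf c)\\
&\le2E\max_h\sum_n\epsilon_nI_na_n\,i(z_n,h)\ \le\ C\Big(dq\sum_na_n^2\Big)^{1/2}.
\end{aligned}$$

The first inequality is symmetrization, the second is the contraction principle (Ledoux and Talagrand [1991]), and the third is a) with Jensen's inequality. Thus $\sum_na_n^2\le Cd/q$.

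The vote $\bar{\mathbf c}$ fitted without $z_n$ is the mean of $\mathbf c(V)$ given $I_n=1$. If it errs at $z_n$, convexity gives $a_n\ge\gamma$. This happens for at most $Cd/(q\gamma^2)$ of the $N+1$ instances. By symmetry, the expected error is at most $Cd/(\gamma^3\eta N)$. ∎

proof of the lower bound: Let $L=\lfloor\min\{1/(2\eta),\log_2(N/d)\}\rfloor\ge1$. Take $d$ complete binary trees of depth $L$. Each internal vertex is an atom of mass $1/(4N)$, so the atoms have total mass at most $1/4$. The remaining mass is on an instance that every classifier gets right.

A classifier chooses a root-to-leaf path in each tree, and errs exactly where its paths turn right. No two vertices of one tree are shattered, so the VC-dimension is at most $d$. Turning left throughout makes no errors. Hence the advantage is $1/2$, and tight votes have top at most $\eta/2$.

List the classifiers lexicographically, with right before left. A selectable classifier then turns right at every vertex of weight zero that it meets.

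In each tree, let $\omega$ be the path that turns right exactly at the vertices missing from the sample. A selectable path can leave $\omega$ only by turning right at a training instance, where it errs. In a tight vote, the classifiers that leave $\omega$ therefore have total weight at most $L\eta/2\le1/4$. Every missing vertex on $\omega$ has edge at least $3/4$.

Condition on the sample counts at the earlier vertices of $\omega$. The count at the next vertex has mean at most $1/3$, so that vertex is missing with probability at least $2/3$. The expected error is at least $dL/(6N)$. ∎

Comments. The upper bound uses a form of bagging (compare Larsen [2023]). Bounding a sum of squared mean errors is in the spirit of Aden-Ali et al. [2024]. The lower bound exploits the order of the list. The next result shows that a power of $1/\eta$ remains even if $H$ can be searched freely and $P$ is known.

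### 8.2 Arbitrary Procedures

**Theorem 8.2.** *Let $d\ge2$, and suppose that $\lambda=\min\{\eta^{-1/2},\log(N/d)\}$ exceeds a sufficiently large absolute constant. There is a problem with VC-dimension at most $d$ and advantage $1/4$ for which*

$$E\min\{\operatorname{err}(\mathbf c):\mathbf c\text{ is }\eta\text{-tight}\}\ge\frac{d\lambda}{CN}.$$

proof: Put $r=\lfloor d/2\rfloor$, $L=\lfloor\varepsilon\lambda\rfloor\ge1$ and $G=5200L^2$. We have $\eta\le\varepsilon^2/L^2$ and $N/r\ge e^{L/\varepsilon}$. Choose the absolute constant $\varepsilon$ so small that

$$G\eta/2\le.01,\qquad 2rG^2/N\le.01,\qquad rL2^{13L+1}/N\le.01. \tag{8.1}$$

*Step 1. The problem.* There are $r$ forests, each made of $L$ complete binary trees of depth $13L$. Every non-root vertex is an atom of mass $(\log2)/N$. By (8.1), the atoms have total mass at most $.01$. There are also $rG$ *control* instances, each of mass $1/(2rG)$. The remaining mass is on an instance that every classifier gets right.

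A classifier chooses some number $j$ of the forests, one root-to-leaf path in each of them, and $r-j$ distinct control instances. It errs exactly on the chosen paths and controls. A shattered set contains at most one atom from each forest and at most $r$ controls, so the VC-dimension is at most $d$. The uniform vote on the classifiers with $j=0$ has edge at most $1/G$ everywhere, which gives advantage $1/4$.

*Step 2. The forests are critical.* Call a root-to-leaf path *open* if all its atoms are missing from the sample. Call a forest *narrow* if it has an open path and all its open paths pass through the same vertex at depth $L$. We claim that a forest is narrow with probability at least $.09$.

Suppose first that the atoms are missing independently, each with probability $1/2$. Let $v_n$ be the probability that a given vertex has a chain of $n$ missing atoms directly below it. Then $v_0=1$ and $v_{n+1}=v_n-v_n^2/4$. Hence

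$$\frac14\le\frac1{v_{n+1}}-\frac1{v_n}\le\frac13,$$

and $v=v_{12L}$ satisfies $1/5\le Lv\le1/3$.

Let $Z$ count the vertices at depth $L$ that are joined to their roots by missing atoms. This is a critical branching process with $L$ ancestors, whose offspring distribution has second factorial moment $1/2$. So

$$EZ=L,\qquad EZ(Z-1)=L(L-1)+L^2/2\le\tfrac32L^2.$$

Let $X$ count those of the $Z$ vertices that lie on open paths. Then

$$\Pr(X=1)\ge EX-EX(X-1)\ge Lv\big(1-\tfrac32Lv\big)\ge.1 .$$

The independent model is obtained by replacing the $\operatorname{Bin}(N,\beta)$ number of training instances in the forest by a Poisson number with the same mean. Here $\beta\le.01$ is the mass of the forest. The total variation distance between the two is at most $\beta$ (Barbour and Hall [1984]). This proves the claim.

*Step 3. Tight votes must use the open paths.* Call an atom a *blocker* if it is in the sample and no atom above it is. Let $B_a$ be the number of blockers in forest $a$. Any $l$ given atoms are all missing with probability at most $2^{-l}$. So the expected number of blockers at each depth is at most $2L$, and $EB_a\le26L^2$.

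Let $Y$ be the number of missing controls. Then $EY\le rG\,e^{-N/(2rG)}\le.01r$, by (8.1).

Suppose that exactly $s$ forests have open paths. Fix one such path in each, and average over all choices of $r-s$ controls. This gives $\phi^*\le(r-s)/(rG)$. Every tight vote therefore satisfies

$$\operatorname{top}(\mathbf c)\le\frac{r-s}{rG}+\frac\eta2\le\frac2G. \tag{8.2}$$

Let $w_a$ be the total weight that $\mathbf c$ gives to classifiers using an open path in forest $a$. Every other path contains a blocker, so the other paths in that forest have total weight at most $2B_a/G$. Sum the edge over the controls, using (8.2) at those in the sample. This gives

$$\sum_a\Big(1-w_a-\frac{2B_a}G\Big)\le r-s+\frac{rG\eta}2+Y.$$

Rearranging,

$$s-\sum_aw_a\le\Xi,\qquad\text{where}\quad\Xi=\frac2G\sum_aB_a+\frac{rG\eta}2+Y.$$

The variable $\Xi$ does not depend on $\mathbf c$, and $E\Xi\le.03r$.

*Step 4. Counting errors.* A forest with no open path has $w_a=0$. So at most $2\Xi$ of the $s$ remaining forests have $w_a\le1/2$. In a narrow forest with $w_a>1/2$, the first $L$ atoms shared by the open paths all have edge above $1/2$. Every tight vote thus has

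$$\operatorname{err}(\mathbf c)\ge\frac{L\log2}{N}\big(\#\{\text{narrow forests}\}-2\Xi\big).$$

The right side has expectation at least $.03\,rL(\log2)/N$. ∎

## 9. Remarks

Breiman's conjecture holds in the minimax sense with no label noise and a fixed set of classifiers. In Theorem 7.1 the overfitting votes have larger margins than a perfect vote at every training instance. No criterion that prefers a larger training margin distribution can rank these two votes correctly.

The results also limit the damage. With $M$ classifiers, any fixed fraction of the maximum margin can be had at the optimal rate $D/N$. Taking all of it multiplies the worst-case error by a factor of order $\log\min\{M,N/D\}$. When $N\le M$, this is the whole logarithm in the uniform margin bound. In that range, the best way of breaking ties among maximum margin votes has the same worst-case order as the worst way.

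Some questions remain open. For arbitrary procedures on VC classes, we have placed the power of $1/\eta$ only between $1/2$ and $1$. Theorem 8.1 is sharp in $d$, $N$ and $\eta$, but its two sides differ in their dependence on $\gamma$. The algorithms of Sections 5 and 6 work with the whole list $H$, and we do not know whether an arcing procedure attains the bound of Theorem 2.2. Finally, our hard problems are constructed, and they depend on $N$ and $\eta$. They do not establish how much of the effect that Breiman observed with CART has the same cause.
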